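# A Sharp Threshold for the Update of the Smoothing Parameter in Smoothing Methods for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-interior smoothing methods of Burke and Xu and of Engelke and Kanzow, a Newton step of length $t$ multiplies the smoothing parameter $\tau$ by $1-\sigma t$. We determine how the worst-case complexity, under the best choice of stepsizes, depends on $\sigma$. Reducing $\tau$ from $\tau_0$ to $\varepsilon\tau_0$ takes $\varepsilon^{-\max\{0,\,2-1/\sigma\}}$ steps, up to factors that are polynomial in the dimension $n$, in $\ln(1/\varepsilon)$, and in the initial distance $D$ to a solution, measured in units of $\tau_0$. Hence polynomial complexity is attainable exactly for $\sigma\le 1/2$. The upper bound holds for every solvable linear program and uses damped corrector steps only. For fixed $\sigma<1/2$ and $D\le1$ it is $O(n\ln(1/\varepsilon))$. The lower bound is proved for explicit programs and starting points of polynomial encoding length. It holds for every stepsize rule that respects the usual neighbourhood of the central path, of width $4\sqrt n$, with or without predictor steps.

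**Key Words.** Linear programs, smoothing method, smoothing parameter, polynomial complexity, lower bounds, Klee–Minty cube.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. Solving the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{1}$$
together with its dual amounts to finding a triple $w=(x,\lambda,s)$ with
$$A^T\lambda+s=c,\qquad Ax=b, \tag{2}$$
$$\min\{x_i,s_i\}=0\qquad (i=1,\dots,n). \tag{3}$$
We call such a triple a *solution*. Smoothing methods replace (3) by the equation $\phi(x,s,\tau)=0$, where
$$\phi_i(x,s,\tau):=x_i+s_i-\sqrt{(x_i-s_i)^2+4\tau^2}$$
is the Chen–Harker–Kanzow–Smale function [4, 10, 14]. For $\tau>0$, this equation and (2) describe the point of the central path with $x_is_i=\tau^2$. Newton's method can be applied to it without any sign restriction on the iterates.

Burke and Xu [2] treat $\tau$ as a further unknown in the Newton system. In their corrector step, a stepsize $t$ replaces $\tau$ by $(1-\sigma t)\tau$, where $\sigma\in(0,1)$ is a centering parameter. Engelke and Kanzow [7] admit a whole family of updates. Their convergence results are the same for all members of the family, but their experiments distinguish between them. They report that raising $\sigma$ tends to speed the method up and also to destabilize it, and they keep $\sigma$ between $0.4$ and $0.6$, starting from $0.5$. They close by asking for a better understanding of the update of $\tau$.

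We answer this question in terms of worst-case complexity. Given a solution $w^*$, put
$$D:=\|(x^0,s^0)-(x^*,s^*)\|_\infty/\tau_0,\qquad L:=\ln(1/\varepsilon)\ge 1.$$
One can always arrange $D\le 1$ by enlarging $\tau_0$. We count the steps until $\tau\le\varepsilon\tau_0$ and prove the following.

* For fixed $\sigma<1/2$, corrector steps with an explicit damping rule need $O(n(D^2+L))$ iterations on every solvable problem. The search directions and the neighbourhood are those of [2, 7]. No strictly feasible point and no centering phase are required.
* For fixed $\sigma\in[1/2,1)$, the same method needs $O\big(nL(D^2+L)\,\varepsilon^{-(2-1/\sigma)}\big)$ iterations. This is still polynomial at $\sigma=1/2$.
* For $\sigma>1/2$, the exponent $2-1/\sigma$ is optimal. We construct problems and starting points, with $n$, $D$ and the encoding length polynomial in $L$, on which at least $\varepsilon^{-(2-1/\sigma)}/32$ steps are necessary. This holds for all stepsizes in $(0,1]$ that keep the iterates in the neighbourhood of width $4\sqrt n$, and also when predictor steps are allowed.

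In particular, the algorithm of [7] takes exponentially many iterations in the worst case, for every update function admitted there, if its centering parameters are bounded below by a number larger than $1/2$.

Several complexity results for smoothing methods are known. Xu and Burke [15] obtain a polynomial bound with a rescaled direction, which forces the iterates to be positive. The bound of Burke and Xu [3] involves a condition number. The bound of Hotta, Inaba and Yoshise [8] is of order $\varepsilon^{-6}$, up to a logarithm. Closest to our upper bound is the recent work of Dai, Diao, Liu and Zhang [5] on symmetric cone programs. Under a Slater condition, they design a two-phase smoothing Newton method whose neighbourhood comes from self-concordance. Its second phase needs $O(\sqrt n\ln(1/\varepsilon))$ iterations for (1). That dependence on $n$ is better than ours, but the result concerns a different method and leaves the complexity of the schemes in [2, 7] open. The exponential lower bounds for interior-point methods in [1, 6] use programs of exponential encoding length. We know of no earlier matching bounds in terms of the update of $\tau$.

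The value $1/2$ has a simple explanation. A short step multiplies the residual $\phi$ by about $1-t$, and $\tau^2$ by about $1-2\sigma t$. So $\sigma\le1/2$ corresponds to the rule, familiar from infeasible interior-point methods [12, 16], that infeasibility should fall at least as fast as the complementarity gap. From that literature we also take the idea of comparing the iterates with a solution through an orthogonality relation. Our examples are assembled from Klee–Minty cubes [11] with a parametric objective in the manner of Murty [13].

Section 2 describes the class of methods and the damped algorithm. Sections 3 and 4 contain the upper and lower bounds, and Section 5 lists what remains open.

As to notation, $\|\cdot\|$ is the Euclidean norm. Iteration indices are superscripts for vectors and subscripts for scalars. Minima of vectors and inequalities between vectors are taken componentwise. Arithmetic is assumed to be exact.

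## 2 Description of Algorithm

All iterates will lie in the neighbourhood used in [2, 7],
$$\mathcal N(\beta):=\{(w,\tau)\mid w\text{ satisfies (2)},\ \tau\ge 0,\ \|\phi(x,s,\tau)\|\le\beta\tau\}.$$
For $\tau>0$ and $\sigma\in[0,1]$, the search direction $\Delta w$ is defined by
$$A^T\Delta\lambda+\Delta s=0,\qquad A\Delta x=0,\qquad \phi'(x,s,\tau)\begin{pmatrix}\Delta x\\ \Delta s\\ -\sigma\tau\end{pmatrix}=-\phi(x,s,\tau). \tag{4}$$
This system is uniquely solvable, see [7, Lemma 2.2].

**Definition 2.1** A *run in $\mathcal N(\beta)$* is a sequence $(w^k,\tau_k)\in\mathcal N(\beta)$ with $\tau_0>0$, $\phi(x^0,s^0,\tau_0)\le0$ and $w^{k+1}=w^k+t_k\Delta w^k$. Here $t_k\in(0,1]$, the direction $\Delta w^k$ solves (4) for some $\sigma_k\in[0,1]$, and each step is of one of two kinds:

* a *corrector step*, where $\sigma_kt_k<1$ and $\tau_{k+1}=(1-\sigma_kt_k)\tau_k$;
* a *predictor step*, where $\sigma_k=t_k=1$ and $\tau_{k+1}\in[0,\tau_k]$ is arbitrary.

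The run stops if $\tau_k=0$.

Algorithm 2.1 of [7] generates a run in this sense. It uses a continuously differentiable function $\psi$ on $[0,\infty)$ such that $\psi(0)=0$, $\psi'>0$, and $\gamma\tau\psi'(\tau)\le\psi(\tau)\le\tau\psi'(\tau)$ on $[0,\tau_0]$ for some $\gamma>0$. Its corrector step with centering parameter $\hat\sigma_k\in[\hat\sigma_{\min},\hat\sigma_{\max}]\subset(0,1)$ is the one above with
$$\sigma_k=\hat\sigma_k\,\frac{\psi(\tau_k)}{\tau_k\psi'(\tau_k)}\in[\gamma\hat\sigma_{\min},\hat\sigma_{\max}]. \tag{5}$$

We work in shifted variables, as is common for this smoothing function (cf. [9]). For $\tau>0$ put
$$p:=-\tfrac12\phi(x,s,\tau),\qquad u:=x+p,\qquad v:=s+p,\qquad z:=x-s=u-v.$$
Then $u,v>0$ and $u_iv_i=\tau^2$. Consequently
$$0<\min\{x_i,s_i\}+p_i\le\tau, \tag{6}$$
and on $\mathcal N(\beta)$ the residual of (3) satisfies $\|\min\{x,s\}\|_\infty\le(1+\beta/2)\tau$. We also need the angles
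$$g_i:=\arctan\frac{z_i}{2\tau}.$$

The partial derivatives of $\phi_i$ with respect to $x_i,s_i,\tau$ are $2v_i$, $2u_i$ and $-4\tau$, each divided by $u_i+v_i$. The last block of (4) therefore reads
$$\frac{\Delta x_i-p_i}{u_i}+\frac{\Delta s_i-p_i}{v_i}=-2\sigma .$$
Hence there is a unique $\delta\in\mathbb R^n$ with
$$\Delta x_i=p_i+u_i(\delta_i-\sigma),\qquad \Delta s_i=p_i-v_i(\delta_i+\sigma). \tag{7}$$
For $t\in[0,1]$, let $\tilde u_i:=u_i(1-\sigma t+t\delta_i)$ and $\tilde v_i:=v_i(1-\sigma t-t\delta_i)$. Then
$$x+t\Delta x=\tilde u-(1-t)p,\qquad s+t\Delta s=\tilde v-(1-t)p. \tag{8}$$

Our first lemma describes the linearization error of a step. Its sign is the concavity argument of [2, 7]. We need quantitative estimates in both directions.

**Lemma 2.2** *Let $\sigma t<1$, and mark the quantities at $(w+t\Delta w,(1-\sigma t)\tau)$ by a plus sign. Then $e:=p^+-(1-t)p$ satisfies $u^+=\tilde u+e$ and $v^+=\tilde v+e$. Moreover, for all $i$,*

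*(a) $e_i(\tilde u_i+\tilde v_i+e_i)=t^2\delta_i^2\tau^2$;*

*(b) $e_i\ge \dfrac{2\tau^+}{\pi^2}(g_i^+-g_i)^2\ge0$.*

**Proof.** The formulas for $u^+$ and $v^+$ follow from (8). Subtracting $\tilde u_i\tilde v_i=(\tau^+)^2-t^2\delta_i^2\tau^2$ from $u_i^+v_i^+=(\tau^+)^2$ gives (a).

For (b), consider the plane vectors $a:=(2\tau,z_i)$ and $a^+:=(2\tau^+,z_i^+)$, whose polar angles are $g_i$ and $g_i^+$. We have $2p_i^+=\|a^+\|-x_i^+-s_i^+$. The linearization of $2p_i$ at the old point takes the value $a^Ta^+/\|a\|-x_i^+-s_i^+$ at the new point. By (4), this value is $2(1-t)p_i$. Hence
$$2e_i=\|a^+\|\big(1-\cos(g_i^+-g_i)\big).$$
Now use $\|a^+\|\ge2\tau^+$ and $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. $\square$

**Lemma 2.3** *Consider a run in $\mathcal N(\beta)$ with $\beta\ge2$.*

*(a) $p^{k+1}\ge(1-t_k)p^k\ge0$ for all $k$.*

*(b) Every point of the segment $[w^k,w^{k+1}]$ satisfies $\|\min\{x,s\}\|_\infty\le\beta\tau_k/2$.*

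**Proof.** We have $p^0\ge0$, and for corrector steps (a) follows from Lemma 2.2. After a predictor step, (8) gives $x_i^{k+1}s_i^{k+1}=-\tau_k^2\delta_i^2\le0$. Therefore $p_i^{k+1}\ge-\min\{x_i^{k+1},s_i^{k+1}\}\ge0$.

At both ends of the segment we have $x_i,s_i\ge-p_i\ge-\beta\tau_k/2$, so this lower bound holds on the whole segment. By (8) and (a), every point of the segment satisfies $x_i\le\tilde u_i$ and $s_i\le\tilde v_i$ for the corresponding $t$. Since $\tilde u_i\tilde v_i\le\tau_k^2$, the numbers $x_i$ and $s_i$ cannot both exceed $\tau_k$. $\square$

The method for our upper bounds consists of corrector steps with a different acceptance test.

**Algorithm 2.4** *(Damped Smoothing Method)*

(S.0) Choose $w^0$ satisfying (2), $\tau_0>0$, $\varepsilon,\rho\in(0,1)$, $0<\sigma_{\min}\le\sigma_{\max}<1$ and $0<\nu\le\min\{1/2,\,1-\sigma_{\max}\}$. Put $k:=0$.

(S.1) If $\tau_k\le\varepsilon\tau_0$: STOP.

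(S.2) Choose any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. Compute $\Delta w^k$ from (4) and $\delta^k$ from (7).

(S.3) Let $t_k$ be the largest of the numbers $1,\rho,\rho^2,\dots$ with
$$t_k\,(1+\|\delta^k\|_\infty)^2\le\nu .$$

(S.4) Put $w^{k+1}:=w^k+t_k\Delta w^k$ and $\tau_{k+1}:=(1-\sigma_kt_k)\tau_k$. Increase $k$ by one and return to (S.1).

Write $\omega_k:=1+\|\delta^k\|_\infty$. The value $t=1$ never passes the test in (S.3), so
$$\rho\nu<t_k\omega_k^2\le\nu,\qquad t_k|\delta_i^k\pm\sigma_k|\le t_k\omega_k\le\tfrac12 . \tag{9}$$
These stepsizes automatically pass the neighbourhood test of [2, 7].

**Lemma 2.5** *If $\beta\ge2\sqrt n$ and $(w^0,\tau_0)\in\mathcal N(\beta)$, then all iterates of Algorithm 2.4 lie in $\mathcal N(\beta)$.*

**Proof.** We drop the index $k$. By (9), $\tilde u_i+\tilde v_i\ge(u_i+v_i)/2\ge\tau$. Lemma 2.2 then gives $0\le e_i\le t^2\delta_i^2\tau\le\nu t\tau$. By induction,
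$$2\|p^+\|\le(1-t)\beta\tau+2\sqrt n\,\nu t\tau\le(1-t+\nu t)\beta\tau\le\beta(1-\sigma t)\tau.\qquad\square$$

If $D\le1$, then $|\min\{x_i^0,s_i^0\}|\le\tau_0$, and (6) shows that $\beta=4\sqrt n$ is always admissible.

## 3 Upper Complexity Bounds

In this section we assume only that a solution $w^*$ exists. We measure the iterates of Algorithm 2.4 by the potential
$$F_k:=\sum_{i=1}^n\Big(\frac{x_i^*}{u_i^k}+\frac{s_i^*}{v_i^k}\Big)\ge0 .$$
The next lemma shows that every iteration uses up a fixed amount of potential. It also shows where the factor $2\sigma-1$ enters.

**Lemma 3.1** *We have $F_0\le n(1+D^2)$ and*
$$F_{k+1}+\frac{\rho\nu}2\le\big(1+(2\sigma_k-1+2\nu)t_k\big)F_k+(n+1)t_k. \tag{10}$$

**Proof.** Drop the index $k$ and put $\xi_i:=x_i^*/u_i$, $\zeta_i:=s_i^*/v_i$. Then $\xi_i\zeta_i=0$.

First let $k=0$. If $x_i^*>0$, then $x_i^*=x_i^*-s_i^*\le z_i+2D\tau=u_i-\tau^2/u_i+2D\tau$. Hence
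$$\xi_i\le1-(\tau/u_i)^2+2D\tau/u_i\le1+D^2 .$$
The same bound holds for $\zeta_i$, and the estimate for $F_0$ follows.

Now let $k$ be arbitrary. Both $w+\Delta w$ and $w^*$ satisfy (2), so $(x+\Delta x-x^*)^T(s+\Delta s-s^*)=0$. We insert (8) with $t=1$ and divide by $u_iv_i=\tau^2$:
$$\sum_{i=1}^n(1-\sigma+\delta_i-\xi_i)(1-\sigma-\delta_i-\zeta_i)=0 .$$
Expanding the products gives
$$(\xi-\zeta)^T\delta=\|\delta\|^2+(1-\sigma)F-n(1-\sigma)^2. \tag{11}$$
By Lemma 2.2 and (9), $u^+\ge\tilde u>0$ and $v^+\ge\tilde v>0$. We use the inequality $1/(1+\theta)\le1-\theta+2\theta^2$ for $\theta\ge-1/2$, followed by (9) and (11):
$$\begin{aligned}
F^+&\le\sum_{i=1}^n\Big(\frac{\xi_i}{1+t(\delta_i-\sigma)}+\frac{\zeta_i}{1-t(\delta_i+\sigma)}\Big)\\
&\le F+t\sigma F-t(\xi-\zeta)^T\delta+2t^2\omega^2F\\
&\le\big(1+(2\sigma-1+2\nu)t\big)F+nt-t\|\delta\|^2 .
\end{aligned}$$
Finally, $\omega^2\le2+2\|\delta\|^2$ and (9) give $t\|\delta\|^2\ge\rho\nu/2-t$. $\square$

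**Theorem 3.2** *Assume that a solution exists, and put*
$$S:=\frac{\ln(1/\varepsilon)}{\sigma_{\min}},\qquad C:=n(1+D^2)+(n+1)S .$$
*Let $k$ be an iteration of Algorithm 2.4 with $\tau_k>\varepsilon\tau_0$.*

*(a) With $a:=\max\{0,\ 2-(1-2\nu)/\sigma_{\max}\}$, we have*
$$k\le\frac{2C}{\rho\nu}\,\varepsilon^{-a}.$$

*(b) If $\sum_{l=i}^{j-1}(2\sigma_l-1)t_l\le E$ for all $0\le i\le j\le k$, then*
$$k\le\frac{2C}{\rho\nu}\big(1+S\exp(E+2\nu S)\big).$$

**Proof.** From $\varepsilon<\tau_k/\tau_0\le\exp(-\sigma_{\min}\sum_{j<k}t_j)$ we get $\sum_{j<k}t_j\le S$.

(a) We have $2\sigma_j-1+2\nu=\sigma_j\big(2-(1-2\nu)/\sigma_j\big)\le a\sigma_j$, and
$$1+a\sigma_jt_j\le(1-\sigma_jt_j)^{-a}=(\tau_j/\tau_{j+1})^a .$$
Multiplying (10) by $(\tau_{j+1}/\tau_0)^a\in[\varepsilon^a,1]$ therefore yields
$$\Big(\frac{\tau_{j+1}}{\tau_0}\Big)^aF_{j+1}+\frac{\rho\nu}2\varepsilon^a\le\Big(\frac{\tau_j}{\tau_0}\Big)^aF_j+(n+1)t_j\qquad(j<k).$$
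Summation gives $k\rho\nu\varepsilon^a/2\le F_0+(n+1)S\le C$.

(b) The factor in front of $F_j$ in (10) is positive and at most $\exp((2\sigma_j-1+2\nu)t_j)$. Unrolling (10) gives $F_j\le C\exp(E+2\nu S)$ for $j\le k$. The factor is also at most $1+t_j$, since $\nu\le1-\sigma_{\max}$. Summing (10) now gives $k\rho\nu/2\le C+\sum_{j<k}t_jF_j$, and the claim follows. $\square$

**Corollary 3.3** *Assume that a solution exists and that $L=\ln(1/\varepsilon)\ge1$. The following bounds hold with constants depending only on $\rho,\sigma_{\min},\sigma_{\max}$.*

*(a) If $\sigma_{\max}<1/2$ and $\nu=1/2-\sigma_{\max}$, Algorithm 2.4 stops after $O(n(D^2+L))$ iterations.*

*(b) If $\sigma_{\max}\ge1/2$ and $\nu=(1-\sigma_{\max})/L$, it stops after $O\big(nL(D^2+L)\,\varepsilon^{-(2-1/\sigma_{\max})}\big)$ iterations.*

**Proof.** Apply Theorem 3.2 (a). In the first case $a=0$. In the second case $a=2-1/\sigma_{\max}+2\nu/\sigma_{\max}$, and $\varepsilon^{-2\nu/\sigma_{\max}}\le\exp(2)$. $\square$

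By (5), the corollary covers every function $\psi$ from [7]. Part (b) of Theorem 3.2 is meant for dynamic rules. With $\nu$ of order $1/L$, the method remains polynomial when values $\sigma_k>1/2$ occur, provided they are balanced so that $E=O(\ln(nL))$.

The proofs also apply to solvable monotone linear complementarity problems. There the orthogonality relation becomes an inequality and (11) holds with "$\ge$", which is the direction we used.

## 4 Lower Complexity Bounds

We now show that no choice of stepsizes removes the factor $\varepsilon^{-(2-1/\sigma)}$. Our program has one block for each order of magnitude of $\tau$. In each block, one primal variable $x_\circ$ is always large, so that its dual partner is close to $-p_\circ$. This residual acts as the parameter in the objective functions of several Klee–Minty cubes. If $p_\circ/\tau^2$ is large, the residual can only be reduced by passing close to many vertices of one of the cubes.

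Throughout this section, $J\ge64$ is an integer and
$$\beta:=J^2,\qquad d:=J^{11},\qquad\varepsilon:=2^{-J}.$$
For $r=0,\dots,J-1$, *block $r$* is defined as follows. Let $R:=2^{-r}J^3$, and let $M$ be the least integer with $4^M\ge d/R$. Since $J^8\le2^J$, we have $3\le M\le J$. Moreover,
$$R\,2^M\le2\sqrt{dR}\le 2d. \tag{12}$$
The block has a pair of variables $(x_\circ,s_\circ)$, and pairs $(x_{\ell j}^\pm,s_{\ell j}^\pm)$ for $3\le\ell\le M$ and $1\le j\le\ell$. The pairs with a given $\ell$ form *cube $\ell$*. The variables range over the two affine spaces
$$\begin{aligned}
x_{\ell j}^\pm&=R\,(2^{j-1}+y_{\ell,j-1}\mp y_{\ell j}),& y_{\ell0}&:=0,& x_\circ&=d\Big(2J-\sum_{\ell}2^{-\ell}y_{\ell\ell}\Big),\\
s_{\ell j}^\pm&=R\,(2^{j-1}+q_{\ell,j-1}\pm q_{\ell j}),& q_{\ell\ell}&:=2^{-\ell}h-1,& s_\circ&=-2R^2h/d .
\end{aligned} \tag{13}$$
The free primal parameters are $y_{\ell1},\dots,y_{\ell\ell}$. The free dual parameters are $q_{\ell0},\dots,q_{\ell,\ell-1}$ and the scalar $h$.

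Both parametrizations are injective, and their dimensions add up to the number of pairs. For any changes of the parameters,
$$\sum_{j,\pm}\Delta x_{\ell j}^\pm\Delta s_{\ell j}^\pm=2R^2\sum_{j=1}^{\ell}(\Delta y_{\ell,j-1}\Delta q_{\ell,j-1}-\Delta y_{\ell j}\Delta q_{\ell j})=-2R^2\,2^{-\ell}\Delta y_{\ell\ell}\,\Delta h .$$
The sum of these terms over $\ell$ is $-\Delta x_\circ\Delta s_\circ$. So the two direction spaces are orthogonal complements, and (13) is a system of the form (2). Explicitly, write the second line as $s=c-A^T\lambda$ with $\lambda=(q,h)$, and let $b:=Ax$ for the point with $y=0$.

Let $\mathrm{LP}_J$ be the direct sum of the $J$ blocks. It has $J\le n\le2J^3$ variables, so $\beta\ge4\sqrt n$. Its data are rational numbers with $O(J)$ bits each.

We first describe the nearly complementary points of a block.

**Lemma 4.1** *Let $0\le\eta\le1/(2J)$. Suppose that the variables of a block satisfy (13) and $\|\min\{x,s\}\|_\infty\le\eta R$.*

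*(a) $Jd\le x_\circ\le3Jd$.*

*(b) $\big|q_{\ell,j-1}-(|q_{\ell j}|-2^{j-1})\big|\le\eta$ for all $\ell,j$.*

*(c) Let $z_\ell:=x_{\ell1}^+-s_{\ell1}^+$, and suppose that $q_{\ell\ell}=4i\in[0,2^\ell]$ for an integer $i$. Then $z_\ell\le-R$ if $i$ is even, and $z_\ell\ge R$ if $i$ is odd.*

**Proof.** We omit the index of the cube. From $x_j^\pm\ge-\eta R$ we get $|y_j|\le2^{j-1}+y_{j-1}+\eta$. By induction,
$$|y_j|\le2^j-1+j\eta\le2^j .$$
There are at most $J$ cubes, so (a) follows.

The same estimate gives $\max\{x_j^+,x_j^-\}\ge R(1-(j-1)\eta)>\eta R$. Hence one of $s_j^\pm$ is at most $\eta R$, and both are at least $-\eta R$. Their minimum equals $R(2^{j-1}+q_{j-1}-|q_j|)$, which proves (b).

For (c), define $\bar q_\ell:=4i$ and $\bar q_{j-1}:=|\bar q_j|-2^{j-1}$. Then $|\bar q_j|\le2^j$ for all $j$, and $\bar q_3\equiv4i\pmod 8$. If $i$ is even, then $\bar q_3\in\{0,\pm8\}$, so $|\bar q_2|=4$ and $\bar q_1=2$. If $i$ is odd, then $|\bar q_3|=4$, so $\bar q_2=0$ and $\bar q_1=-2$. By (b), $|q_1-\bar q_1|\le\ell\eta\le1/2$.

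Now use $s_1^+-s_1^-=2Rq_1$ and $x_1^++x_1^-=2R$. For even $i$ we get $s_1^+\ge(3-\eta)R$, and hence $x_1^+\le\eta R$. For odd $i$ we get, in turn, $s_1^-\ge(3-\eta)R$, $x_1^-\le\eta R$, $x_1^+\ge(2-\eta)R$ and $s_1^+\le\eta R$. Both cases give (c). $\square$

The next lemma supplies a starting point. It also shows that $\mathrm{LP}_J$ has the regularity properties assumed in the convergence theory of [7].

**Lemma 4.2**

*(a) $\mathrm{LP}_J$ has a point satisfying (2) with $x,s>0$. It has a unique solution $w^*$, and $\|(x^*,s^*)\|_\infty\le3J^{12}$.*

*(b) There is an explicit point $\bar w$ such that $(\bar w,1)\in\mathcal N(3\sqrt n)$, $p\ge0$, $p_\circ\ge1/2$ in every block, and $\|(\bar x,\bar s)-(x^*,s^*)\|_\infty\le J^{23}$.*

**Proof.** A strictly positive point is obtained by taking $h=-1$ and all other free parameters equal to zero. In particular, a solution exists.

For $h\ge0$, define a point $w(h)$ of a block by the recursions
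$$q_{\ell,j-1}:=|q_{\ell j}|-2^{j-1},\qquad y_{\ell j}:=\operatorname{sign}(q_{\ell j})\,(2^{j-1}+y_{\ell,j-1}),$$
where $\operatorname{sign}(0):=1$. Then $|y_{\ell j}|\le2^j-1$ and $|q_{\ell j}|\le\max\{h,2^M\}$. All cube pairs are nonnegative and complementary, with entries at most $2R\max\{h,2^M\}$. Also $Jd\le x_\circ\le3Jd$.

(a) Apply Lemma 4.1 with $\eta=0$ to a solution. It gives $x_\circ>0$, hence $h=0$, and it shows that the $q_{\ell j}$ are those of $w(0)$. For $j\ge1$ these are odd integers. So one of $s_{\ell j}^\pm$ is positive, and complementarity determines $y_{\ell j}$. Thus the solution equals $w(0)$ in every block. The norm bound follows from (12).

(b) In a block with $R>1/(16d)$, take $w(h)$ with $h=d/(4R^2)$, so that $s_\circ=-1/2$. All entries are at most $8d^2$ in modulus. By (6) with $\tau=1$, we have $p_i\in(0,1]$ for the cube pairs and $p_\circ\in[1/2,3/2]$.

In a block with $R\le1/(16d)$, take $y_{33}=16J$ and all other free parameters equal to zero. Then $x_\circ=s_\circ=0$. By (12), the other entries have modulus at most $\sqrt{dR}+16JR\le1/2$. From (6) and $p_i\ge\tau-(x_i+s_i)/2$ we obtain $p_i\in[1/2,3/2]$ throughout the block.

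Altogether $\|\phi\|\le3\sqrt n$, and the distance to the solution is at most $8d^2+3Jd\le J^{23}$. $\square$

We now follow the parameter $h$ along a run. Parts (b) and (c) of the next lemma are the core of the argument. A single step cannot follow a full oscillation of $z_\ell$. Moreover, the linearization errors must fit into $\mathcal N(\beta)$, which makes the number of steps quadratic in the number of oscillations.

**Lemma 4.3** *Consider a run in $\mathcal N(\beta)$ on $\mathrm{LP}_J$, a block $r$, and an index $k$ with $0<\tau_k\le2^{-r}$. Let $h_k$ be the value of $h$ in this block at $w^k$.*

*(a) $\dfrac{d\,p_\circ^k}{2R^2}-1\le h_k\le4^M$ and $|h_{k+1}-(1-t_k)h_k|\le1$.*

*(b) If $h_k\ge2^{12}$, then $t_k\le25/\sqrt{h_k}<1/2$.*

*(c) If $h_k\ge2^{14}$ and $\tau_{k+N}\le\tau_k/2$, then $N\ge h_k/(2^{14}\beta)$.*

**Proof.** We have $\beta\tau_k/2\le R/(2J)$. By Lemma 2.3, Lemma 4.1 therefore applies with $\eta=1/(2J)$ to every point of the polygon through $w^k,w^{k+1},\dots$

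(a) We omit the indices $\circ$ and $k$. By (13), $h=d(p-v)/(2R^2)$. Since $0\le p\le R$, this gives $h\le d/R\le4^M$. Since $u=x+p\ge Jd$ and $\tau\le R$,
$$\frac{d\,v}{2R^2}=\frac{d\,\tau^2}{2R^2u}\le\frac1{2J}\le\frac15 , \tag{14}$$
and the lower bound on $h$ follows.

By (8), $\tilde u=x^++(1-t)p\in[Jd,4Jd]$, so $0<\tilde u/u\le4$. Hence $\tilde v/v=2(1-\sigma t)-\tilde u/u\in[-4,2]$. Using (8) again,
$$|s^+-(1-t)s|=|\tilde v-(1-t)v|\le5v .$$
Multiplying by $d/(2R^2)$ and applying (14) completes the proof of (a).

For the remaining parts, put $H:=h_k$ and choose $\ell$ with $4^{\ell-1}<H\le4^\ell$. Then $\sqrt H\le2^\ell<2\sqrt H$, and $3\le\ell\le M$ by (a).

(b) At $w^k$ we have $31\le q_{\ell\ell}\le2^\ell$. Suppose that $q_{\ell\ell}$ fell by at least $12$ on the segment $[w^k,w^{k+1}]$. It would then pass three consecutive multiples of $4$ in $[0,2^\ell]$. By Lemma 4.1 (c), the affine function $z_\ell$ would change sign twice on the segment, which is impossible. Together with (a), this gives
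$$t_kH-1\le H-h_{k+1}<12\cdot2^\ell<24\sqrt H ,$$
and (b) follows.

(c) We may assume $N\le H/4$. Put $\theta_i:=\prod_{j=k}^{k+i-1}(1-t_j)$. Every step satisfies $\tau_{j+1}\ge(1-t_j)\tau_j$, so $\theta_N\le1/2$. Replace $N$ by the least index with $\theta_N\le1/2$. It suffices to bound this index from below.

By (a), $|h_{k+i}-\theta_iH|\le i\le H/4$ for $i\le N$. Thus
$$h_{k+i}\ge H/4\quad(i<N),\qquad h_{k+N}\le3H/4 .$$
By (b), all $N$ steps have length less than $1/2$. In particular they are corrector steps, and $\theta_N\ge1/4$.

During these steps, $q_{\ell\ell}$ traverses the interval $[\frac34 2^{-\ell}H-1,\ 2^{-\ell}H-1]\subset[0,2^\ell]$. This interval is longer than $\sqrt H/8$. Since $\sqrt H\ge128$, it contains at least $\sqrt H/64+1$ multiples of $4$.

Interpolate $\tau$ linearly along the polygon, and consider the angle $g=\arctan(z_\ell/(2\tau))$. Since $2\tau\le R$, Lemma 4.1 (c) shows that $g$ is alternately at most $-\pi/4$ and at least $\pi/4$ when these multiples are first reached. On each segment, $z_\ell/\tau$ is a quotient of affine functions with positive denominator, so $g$ is monotone there. Writing $\Delta g_j$ for its change in step $j$, we obtain
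$$\sum_{j=k}^{k+N-1}|\Delta g_j|\ge\frac{\pi\sqrt H}{128}. \tag{15}$$

Let $p$ and $e$ now refer to the pair $(x_{\ell1}^+,s_{\ell1}^+)$. We unroll $p^{j+1}=(1-t_j)p^j+e^j$ and use $p^k\ge0$, $\theta_N\ge1/4$ and Lemma 2.2 (b):
$$\frac{\beta\tau_{k+N}}2\ge p^{k+N}\ge\frac14\sum_{j=k}^{k+N-1}e^j\ge\frac{\tau_{k+N}}{2\pi^2}\sum_{j=k}^{k+N-1}(\Delta g_j)^2 .$$
So $\sum_j(\Delta g_j)^2\le\pi^2\beta$. By (15) and the Cauchy–Schwarz inequality, $\pi^2H/2^{14}\le N\pi^2\beta$. $\square$

The quantity that governs a run is the ratio of the residual to $\tau^2$,
$$K_k:=\frac1{\tau_k^2}\,\min_{\text{blocks}}\,p_\circ^k .$$
The following statement makes no assumption on the parameters $\sigma_k$.

**Proposition 4.4** *Consider a run in $\mathcal N(\beta)$ on $\mathrm{LP}_J$, and suppose that $\varepsilon<\tau_k\le1$ and $K_k\ge1/8$. Then $t_k\le1/J$, and at least $K_k$ further steps are needed to halve $\tau_k$. Moreover, $s^k$ has a component that is at most $-\tau_k^2/64$.*

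**Proof.** Take the block $r$ with $2^{-r-1}<\tau_k\le2^{-r}$. Then $J^3\tau_k\le R<2J^3\tau_k$. By Lemma 4.3 (a) and $J\ge64$,
$$h_k\ge\frac{J^5K_k}8-1\ge\frac{J^5K_k}{16}\ge2^{14}\beta K_k\ge2^{11}J^2 .$$
The first two claims now follow from Lemma 4.3 (b) and (c). The last follows from $s_\circ^k=-2R^2h_k/d$ and $h_k\ge J^5/128$. $\square$

For $\sigma>1/2$, this situation sustains itself: a large $K_k$ forces a short step, and short steps make $K_k$ grow.

**Theorem 4.5** *Let $\sigma\in(1/2,1]$, $\alpha:=2-1/\sigma$, $J\ge64$ and $\varepsilon=2^{-J}$. Consider a run in $\mathcal N(J^2)$ on $\mathrm{LP}_J$ with $\sigma_k\ge\sigma$ for all $k$, and suppose that $\tau_N\le\varepsilon$.*

*(a) If the run starts at the point $(\bar w,1)$ of Lemma 4.2, then, whatever the stepsizes,*
$$N\ge\frac{\varepsilon^{-\alpha}}{32}.$$
*No predictor step can occur while $\tau_k>\varepsilon$.*

*(b) If the run starts at any point with $\tau_0\ge1$ and $\|(x^0,s^0)\|_\infty\le\tau_0/2$, and if $t_k\le\sigma-1/2$ for all $k$, then*
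$$N\ge\frac{(\tau_0/\varepsilon)^\alpha}{64\,\tau_0^2}.$$

**Proof.** For a step with $t_k\le\bar t\le1/2$ we have
$$-\ln(1-t_k)\le(1+\bar t)\,t_k\le\frac{1+\bar t}\sigma\,\ln\frac{\tau_k}{\tau_{k+1}} .$$
By Lemma 2.3 (a), such a step satisfies
$$K_{k+1}\ge K_k\,(\tau_k/\tau_{k+1})^{\alpha-\bar t/\sigma}. \tag{16}$$

We claim that
$$2\varepsilon\le\tau_i\le1\ \text{ and }\ K_i\ge\tfrac12\quad\Longrightarrow\quad N\ge\tfrac1{32}(\tau_i/\varepsilon)^\alpha. \tag{17}$$
Let $k\ge i$ satisfy $\tau_k>\varepsilon$, and assume inductively that $t_i,\dots,t_{k-1}\le1/J$. Since $1/\sigma\le2$ and $(\tau_i/\tau_k)^{2/J}\le4$, inequality (16) yields
$$K_k\ge\tfrac12(\tau_i/\tau_k)^{\alpha-2/J}\ge\tfrac18(\tau_i/\tau_k)^\alpha\ge\tfrac18. \tag{18}$$
Proposition 4.4 gives $t_k\le1/J$, which completes the induction.

Now let $k$ be the last index with $\tau_k\ge2\varepsilon$. Then $\tau_k\le2\tau_{k+1}<4\varepsilon$. From (18) and $\alpha\le1$ we get $K_k\ge(\tau_i/\varepsilon)^\alpha/32$. Since $\tau_N\le\tau_k/2$, Proposition 4.4 proves (17).

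(a) Apply (17) with $i=0$. The induction has shown that $t_k\le1/J$ while $\tau_k>\varepsilon$, which excludes predictor steps.

(b) Here $p_i^0\ge\tau_0-(x_i^0+s_i^0)/2\ge\tau_0/2$, so $K_0\ge1/(2\tau_0)$. For $\bar t=\sigma-1/2$ we have $\bar t/\sigma=\alpha/2$, and (16) gives
$$K_k\ge\frac{(\tau_0/\tau_k)^{\alpha/2}}{2\tau_0}.$$
Put $\bar\tau:=\tau_0^{1-2/\alpha}\le1$. The asserted bound equals $(\bar\tau/\varepsilon)^\alpha/64$. It is less than one if $\bar\tau<4\varepsilon$, so assume $\bar\tau\ge4\varepsilon$. The first index $i$ with $\tau_i\le\bar\tau$ satisfies $K_i\ge1/2$ and $\tau_i\ge\bar\tau/2\ge2\varepsilon$. The bound now follows from (17). $\square$

A run in a narrower neighbourhood, such as $\mathcal N(4\sqrt n)$, is also a run in $\mathcal N(J^2)$. In case (a), a stopping test based on the residual does not avoid the exponential growth. By Proposition 4.4, $\|\min\{x^k,s^k\}\|_\infty>\varepsilon^2/64$ as long as $\tau_k>\varepsilon$.

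Part (b) shows that, for bounded stepsizes, the effect does not depend on a special starting point. It applies, for example, to the least-squares point $w^0$ used in [7, Section 4], combined with $\tau_0=J^{15}$. This point satisfies $\|x^0\|\le\|x^*\|\le J^{14}$ and $\|s^0\|\le\|s^*\|\le J^{14}$, so that even $D\le1$.

We record the consequence for the method of Engelke and Kanzow.

**Corollary 4.6** *Consider Algorithm 2.1 of [7] with any admissible function $\psi$ and with $\hat\sigma_{\min}>\sigma>1/2$. There is a constant $\kappa>0$, independent of $J$, with the following property. Multiply $b$ and $c$ in $\mathrm{LP}_J$ by $\kappa$, start at $(\kappa\bar w,\kappa)$, and use any admissible $\beta\le J^2$. Then at least $2^{(2-1/\sigma)J}/32$ iterations are needed to reach $\tau_k\le2^{-J}\tau_0$. This number is $2^{\Omega(n^{1/3})}$, while the encoding length is polynomial in $n$.*

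**Proof.** Since $\psi(0)=0$, $\psi'(0)>0$ and $\psi'$ is continuous, the quotient $\psi(\tau)/(\tau\psi'(\tau))$ tends to $1$ as $\tau\to0$. By (5), there is a rational $\kappa>0$ such that $\sigma_k\ge\sigma$ whenever $\tau_k\le\kappa$. As $\phi$ is positively homogeneous, dividing the iterates by $\kappa$ gives a run on $\mathrm{LP}_J$. By Theorem 4.5 (a), no predictor step occurs before the target is reached. So each iteration consists of one step, and the bound follows. $\square$

Combining the two sections gives our main result.

**Theorem 4.7** *Fix $\sigma\in(0,1)$ and $a\ge0$. The following statements are equivalent.*

*(i) There are a stepsize rule and a polynomial $P$ with this property. For every solvable program (1), every start in $\mathcal N(4\sqrt n)$ with $\tau_0>0$ and $\phi(x^0,s^0,\tau_0)\le0$, and every $\varepsilon\in(0,1/3]$, the rule produces a run in $\mathcal N(4\sqrt n)$ whose corrector steps use $\sigma_k=\sigma$ and which reaches $\tau_k\le\varepsilon\tau_0$ within*
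$$P\big(n,D,\ln(1/\varepsilon)\big)\,\varepsilon^{-a}$$
*steps. The rule may depend on $\varepsilon$ and may insert predictor steps.*

*(ii) $a\ge2-1/\sigma$.*

*In particular, a polynomial bound is attainable if and only if $\sigma\le1/2$.*

**Proof.** If (ii) holds, Algorithm 2.4 provides the rule, by Lemma 2.5 and Corollary 3.3.

If (ii) fails, then $\sigma>1/2$. Take $\mathrm{LP}_J$, the start $(\bar w,1)$ and $\varepsilon=2^{-J}$. Then $n\le2J^3$ and $D\le J^{23}$, so the bound in (i) is at most $J^{O(1)}2^{aJ}$. For large $J$, this contradicts Theorem 4.5 (a). $\square$

## 5 Concluding Remarks

The update of the smoothing parameter decides whether the methods of [2, 7] can be made polynomial by a choice of stepsizes. Up to $\sigma=1/2$, damping is enough. Beyond that value, the best worst-case bound grows like $\varepsilon^{-(2-1/\sigma)}$, and none of the functions $\psi$ from [7] prevents the exponential growth. The threshold lies at the centre of the interval chosen experimentally in [7], although a worst-case result cannot by itself explain those experiments.

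Three questions are not settled here. First, our upper bounds omit the predictor step and replace the line search of [7] by the test in (S.3). We make no claim about the undamped algorithm when centering parameters at or below $1/2$ occur, as they do in the implementation of [7]. Second, the lower bound for arbitrary stepsizes uses a constructed starting point, while the version for general starting points needs $t_k\le\sigma-1/2$. Third, we do not know whether the factor $n$ in Corollary 3.3 can be lowered to $\sqrt n$ without changing the search directions.
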